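# The Least Regret of Personalized Plans Based on m Summaries per Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A personalized plan for $K$ treatments usually describes each treatment's conditional response distribution by a few numbers, such as a mean or a quantile. We study how well such a plan can select the treatment most likely to give the largest response, when responses are independent given the patient and have otherwise unrestricted continuous distributions. We prove that no choice of $m$ numbers per treatment, fixed in advance and continuous under mixing, improves on $m$ quantiles in the worst case. The least worst-case regret has order $\min\{1,(\log K)/m\}$ and equals $1/2$ when $m=1$. As $K$ and $m$ both grow, it is asymptotic to an explicit function of $K^{1/m}$.

Key Words: Dominance probabilities; Minimax regret; Personalized treatments; Quantiles; Topological overlap

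## 1. Introduction

When several treatments are available, a natural goal is to give each patient the one most likely to produce the best response. Siriwardhana, Zhao, Datta and Kulasekera pursue this goal by fitting one single index model per treatment, combining the $K$ fitted values into a score, and comparing dominance probabilities given that score. Their Lemma 1 shows, under a common error distribution and regularity conditions, that the largest regression value identifies the dominant treatment. They also suggest quantile regression as a way to accommodate broader error structures. We ask how far this approach extends when the errors are unrestricted, even if the mean is replaced by the best possible functional, or by several.

Some obstacles are known. Trybuła (1965) and Usiskin (1964) studied cycles of independent variables in which each beats the next with probability close to $3/4$. No ranking of distributions can therefore respect all pairwise comparisons. Yang and Zhang (2026) show that a treatment which rarely wins can decide which of two leaders is the most probable winner, and they derive sample size bounds in exponential families. For two distributions, sharp bounds on the dominance probability are available from particular kinds of information, including variance and shape constraints (Clarkson et al., 2009) and binned data (Xu and Tan, 2026). Gopalan et al. (2025) bound the number of bits that two parties must exchange to approximate it. Quantiles have also been characterized axiomatically through their behavior under monotone transformations (Chambers, 2009). To our knowledge, the optimal finite-dimensional summaries for dominance probabilities have not been identified.

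In this work we optimize over all continuous summaries, in the spirit of the nonlinear widths of DeVore et al. (1989). We impose no monotonicity, smoothness or equivariance. Our first result reduces the problem exactly to the choice of quantile levels. Its proof uses the overlap theorem of Gromov (2010) and a theorem of Erdős (1964), a combination that we take from Bárány et al. (2018). We then solve the quantile problem asymptotically. Although one number per treatment suffices under a common error distribution, vanishing worst-case regret under unrestricted errors is possible if and only if $m/\log K\to\infty$.

Section 2 formulates the problem and states the results. Section 3 gives an illustration, and Section 4 discusses the scope of the bounds. The Appendix contains complete proofs.

## 2. Treatment Selection

Let $F_i$ be the distribution function of a patient's response to treatment $i$, given the covariates. We call $\mathbf F=(F_1,\dots,F_K)$, $K\ge2$, the patient's *profile*. For independent $Y_i\sim F_i$, put

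$$p_i(\mathbf F)=P\Big[Y_i>\max_{j\ne i}Y_j\Big],\qquad p=(p_1,\dots,p_K).\tag{1}$$

This is the probability that assigning treatment $i$ is correct, in the sense used in the simulations of Siriwardhana et al. The *regret* of assigning $k$ is $\max_ip_i-p_k$.

A *summary* of dimension $m\ge1$ is a map $\phi(\mathbf F)=(\phi_1(F_1),\dots,\phi_K(F_K))$ with each $\phi_k$ taking values in $\mathbb R^m$. A *plan* is any function from values of $\phi$ to treatments. For example, in the model

$$Y_i=g_i(\beta_i'X)+\epsilon_i,\qquad E[\epsilon_i\mid X]=0,\tag{2}$$

the score of Siriwardhana et al. records which regression value is largest and its lead over the others. Any assignment based on that score is a plan with $m=1$.

Suppose each $F_k$ ranges over a class $\mathcal F$. The probabilities compatible with a value $\xi$ of the summary form the set

$$\mathcal P_\phi(\xi)=\{p(\mathbf F):\mathbf F\in\mathcal F^K,\ \phi(\mathbf F)=\xi\}.$$

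For a nonempty set $P$ of probability vectors, define

$$r(P)=\min_k\sup_{p\in P}\big(\max_ip_i-p_k\big),\qquad
\bar r(P)=\sup_\pi\big(E_\pi\max_ip_i-\max_iE_\pi p_i\big),$$

where $\pi$ ranges over finitely supported distributions on $P$. Clearly $\bar r\le r$. Finally, let

$$R_{K,m}=\inf_\phi\sup_\xi r(\mathcal P_\phi(\xi)),\qquad
\bar R_{K,m}=\inf_\phi\sup_\xi\bar r(\mathcal P_\phi(\xi)),\tag{3}$$

with the infima over summaries that satisfy Assumption 2 below.

Thus $R_{K,m}$ is the least regret that can be guaranteed to every patient. The quantity $\bar R_{K,m}$ is the loss in the frequency of correct assignment in a least favorable finite population, when the plan is chosen with full knowledge of that population. Lower bounds on $\bar R_{K,m}$ therefore cover any second-stage calibration of a score, with any amount of data.

### 2.1 Theoretical Properties

We use two assumptions throughout.

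**Assumption 1.** $\mathcal F$ is a convex class of continuous, strictly increasing distribution functions that contains $N(\mu,1)$ for every $\mu$.

**Assumption 2.** For each $k$ and all $G_1,\dots,G_M\in\mathcal F$, the map $w\mapsto\phi_k(\sum_aw_aG_a)$ is continuous on the probability simplex.

**Remark 1.** Assumption 2 holds for quantiles, for expectations that are finite on $\mathcal F$, and for continuous functions of finitely many of these. Some restriction is necessary, since one real number can otherwise encode a whole distribution. One may take $\mathcal F$ to be the finite normal mixtures. Every finite population of profiles then satisfies (2), with a scalar $X$ labeling the patient types and with errors whose distribution depends on $i$ and $X$.

By *levels* we mean numbers $0=\tau_{k0}<\tau_{k1}<\dots<\tau_{km}<\tau_{k,m+1}=1$ for each $k$. Given $q=(q_{kj})$ with $q_{k1}<\dots<q_{km}$, let

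$$\mathcal Q_\tau(q)=\{p(\mathbf F):\text{each }F_k\text{ is continuous and }F_k(q_{kj})=\tau_{kj},\ 1\le j\le m\}.$$

The first theorem says that every summary leaves at least as much undetermined as some set of quantiles does.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are levels $\tau$ with the following property. For every $q$ there is a $\xi$ such that each point of $\mathcal Q_\tau(q)$ is within $\varepsilon$, in the maximum norm, of the convex hull of $\mathcal P_\phi(\xi)$. Consequently,*

$$R_{K,m}=\inf_\tau\sup_qr(\mathcal Q_\tau(q)),\qquad
\bar R_{K,m}=\inf_\tau\sup_q\bar r(\mathcal Q_\tau(q)),\tag{4}$$

*and restricting (3) to quantile summaries changes neither infimum.*

To evaluate (4), define for $\lambda>1$

$$\rho(\lambda)=\sup_{0<b\le1}\rho(\lambda,b),\qquad
\rho(\lambda,b)=\frac{b\,(b^{1/\lambda}-b^{\lambda})}{b^{1/\lambda}+2b+b^{\lambda}}.$$

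**Theorem 2.** *Under Assumptions 1 and 2 the following hold.*

*(i) There are absolute constants $C_1,C_2>0$ such that, for all $K\ge2$ and $m\ge1$,*

$$C_1\min\Big\{1,\frac{\log K}{m}\Big\}\le\bar R_{K,m}\le R_{K,m}\le C_2\min\Big\{1,\frac{\log K}{m}\Big\}.$$

*(ii) If $K\to\infty$ and $m\to\infty$, at any relative speed, then*

$$R_{K,m}=(1+o(1))\,\rho(K^{1/m}),\qquad \bar R_{K,m}\ge(\tfrac12-o(1))\,\rho(K^{1/m}).$$

*(iii) Let $K,m\to\infty$. If $m/\log K\to0$, then $R_{K,m}\to1/3$ and $\bar R_{K,m}\to3-2\sqrt2$. If $m/\log K\to\infty$, then*

$$R_{K,m}\sim\frac{\log K}{2em},\qquad\bar R_{K,m}\sim\frac{\log K}{4em}.$$

Theorem 1 also gives exact values, including for criteria other than regret.

**Theorem 3.** *Under Assumptions 1 and 2 the following hold.*

*(i) $R_{K,1}=1/2$ for every $K\ge2$. Selecting the largest median attains this value.*

*(ii) For $m=1$, the largest probability of correct assignment that a summary and plan can guarantee for every profile is $(K-1)^{K-1}/K^K$. Selecting the largest $(1-1/K)$-quantile attains it.*

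*(iii) For $K=2$, the least worst-case absolute error in recovering $P[Y_1>Y_2]$ from a summary of dimension $m$ is $(2m+1)/\{2(m+1)^2\}$. The levels $j/(m+1)$ attain it.*

**Remark 2.** The value in (ii) is smaller than $1/K$. Hence every plan based on one continuous index per treatment does worse than uniform random assignment for some patient. For $K=2$ and plans that select the larger value of a common index, the bounds in (i) and (ii) follow from the cycles of Trybuła and Usiskin.

## 3. An Illustration

Suppose the nine deciles of each of $K=42$ treatments are known exactly. Consider two types of patient. For both types, the response to treatment 1 is uniform on $[2,3]$. The response to treatment 2 is uniform on $[4,5]$ with probability $1/3$ and on $[0,1]$ otherwise. Each remaining treatment spreads mass $0.9$ uniformly on $[0,1]$. Its other mass is uniform on $[3,4]$ for type I and on $[1,2]$ for type II. The two types have the same deciles.

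| | $p_1$ | $p_2$ | each other $p_i$ |
|---|---|---|---|
| Type I | $(2/3)(0.9)^{40}\approx0.010$ | $1/3$ | $\approx0.016$ |
| Type II | $2/3$ | $1/3$ | $0$ |

Table 1: Dominance probabilities for two types of patient with identical deciles.

Every plan based on deciles has regret above $0.32$ for one of the types. The same construction shows that the levels $j/(m+1)$ have regret at least $1/3-o(1)$ whenever $m=o(K)$. To obtain vanishing regret as soon as $m/\log K\to\infty$, we place most levels geometrically in the upper tail, as in (9) below.

## 4. Discussion

Without restrictions on the errors, no continuous functional can take the place of the regression value in the method of Siriwardhana et al. and retain its zero regret. Several functionals per treatment help, and the gain in the worst case is exactly that available from the same number of quantiles.

Our bounds concern information lost in the summary and do not include estimation error. They assume that responses are independent given the patient, that each treatment is summarized separately, and that the summary is fixed before the population is chosen. They do not cover scores computed jointly from all $K$ distributions. Some constants remain open. When $m$ is proportional to $\log K$, we determine the limit of $R_{K,m}$ but bound $\bar R_{K,m}$ only within an asymptotic factor of two. For fixed $K$, or fixed $m\ge2$, we determine only the order of the regret.

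## Bibliography

Bárány, I., Meshulam, R., Nevo, E. and Tancer, M. (2018). Pach's selection theorem does not admit a topological extension. *Discrete Comput. Geom.* 60, 420–429.

Becker, L., Ivanisvili, P., Krachun, D. and Madrid, J. (2024). Discrete Brunn–Minkowski inequality for subsets of the cube. Preprint.

Chambers, C. P. (2009). An axiomatization of quantiles on the domain of distribution functions. *Math. Finance* 19, 335–342.

Clarkson, E., Denny, J. L. and Shepp, L. (2009). ROC and the bounds on tail probabilities via theorems of Dubins and F. Riesz. *Ann. Appl. Probab.* 19, 467–476.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63, 469–478.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 183–190.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. and Wigderson, A. (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

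Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* 20, 416–526.

Ramsey, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* 30, 264–286.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. Personalized plans with multiple treatments. Manuscript, University of Louisville.

Trybuła, S. (1965). On the paradox of $n$ random variables. *Zastos. Mat.* 8, 143–156.

Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35, 857–862.

Xu, H. and Tan, T. (2026). Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.

Yang, L. and Zhang, Y. (2026). Best arm identification via winner probability. arXiv:2612.25988.

## Appendix

We use three published results.

* **Gromov (2010).** For each $m$ there is $c_m>0$ such that, for all large $M$ and every continuous map from the simplex with $M$ vertices to $\mathbb R^m$, some point lies in the images of at least $c_m\binom M{m+1}$ closed $m$-dimensional faces.
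* **Erdős (1964).** Given $m$, $t$ and $\beta>0$, the following holds for large $M$. If a family contains at least $\beta\binom M{m+1}$ of the $(m+1)$-subsets of an $M$-set, then there are $m+1$ disjoint sets of size $t$ all of whose transversals belong to the family.
* **Ramsey (1930).** If the subsets of $\mathbb N$ of a fixed finite size are colored with finitely many colors, some infinite set has all its subsets of that size of one color.

**Proof of Theorem 1.**

Let $\delta=\varepsilon/(2K)$ and $L=(K(m+1))!$. For $a\in\mathbb N$ put $G_a=N(a\Delta,1)$, where $\Delta$ is so large that $P[|N(0,1)|\ge\Delta/2]\le\delta$. Let $\mathcal W$ be a finite set of strictly positive probability vectors $(w_0,\dots,w_m)$ that is $\delta$-dense in total variation.

A *frame* consists of sets $A_0<\dots<A_m$ of $L$ integers each, where $A<A'$ means $\max A<\min A'$. A frame is determined by its union. Call it *$(k,w)$-good* if there is one point $\xi_k\in\mathbb R^m$ such that, for every $(a_0,\dots,a_m)\in\prod_jA_j$,

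$$\phi_k\Big(\sum_jv_jG_{a_j}\Big)=\xi_k\quad\text{for some probability vector }v\text{ within }\delta\text{ of }w.\tag{5}$$

*Step 1. For each $k$, every infinite subset of $\mathbb N$ contains a frame that is $(k,w)$-good for some $w\in\mathcal W$.*

Take $M$ of its elements and apply Gromov's theorem to $\phi_k$ on the simplex of mixtures of the corresponding $G_a$. This gives a point $\xi_k$. On each face whose image contains $\xi_k$, choose a preimage, list its weights in increasing order of the vertices, and round them to $\mathcal W$. At least $c_m\binom M{m+1}/|\mathcal W|$ faces receive the same $w$.

For large $M$, Erdős's theorem gives $m+1$ disjoint sets of size $(m+1)L$ whose transversals are all such faces. Scan the integers upward until one set has supplied $L$ points, and call these points $A_0$. Discard that set and all scanned points, and repeat. Each remaining set loses fewer than $L$ points per round, so this produces the required frame.

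*Step 2. Choice of levels.*

Color each frame by the collection of pairs $(k,w)$ for which it is good. Ramsey's theorem gives an infinite $S\subset\mathbb N$ in which all frames have the same color. By Step 1, for each $k$ there is $w_k\in\mathcal W$ such that *every* frame in $S$ is $(k,w_k)$-good. Put $\tau_{kj}=\sum_{l<j}w_{kl}$.

*Step 3. Comparison with quantiles.*

Fix $q$ and let $I_{kj}=(q_{kj},q_{k,j+1})$ for $0\le j\le m$, with $q_{k0}=-\infty$ and $q_{k,m+1}=\infty$. A *placement* $z$ consists of distinct points $z_{kj}\in I_{kj}$. Let $p^z$ be the vector (1) when treatment $k$ has mass $w_{kj}$ at $z_{kj}$. This vector depends only on the order of the points, so a list of at most $L$ placements realizes all its values.

Suppose $\mathbf F$ is continuous and $F_k(q_{kj})=\tau_{kj}$. Draw $Z_{kj}$ independently from $F_k$ conditioned on $I_{kj}$. Then $Z$ is almost surely a placement, and $p(\mathbf F)=Ep^Z$. Hence $\mathcal Q_\tau(q)$ lies in the convex hull of the listed vectors $p^z$.

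Choose sets $B_{kj}\subset I_{kj}$ of size $L$ that contain the $(k,j)$ entries of all listed placements. Map their union into $S$ by a strictly increasing function. For each $k$, the images of $B_{k0},\dots,B_{km}$ form a $(k,w_k)$-good frame, with some value $\xi_k$. By (5), every listed placement now yields a profile in $\mathcal F^K$ with the same summary $\xi=(\xi_1,\dots,\xi_K)$.

The dominance vector of this profile is within $2K\delta=\varepsilon$ of $p^z$. Indeed, changing the weights costs at most $K\delta$, and the normal errors alter the order of the responses with probability at most $K\delta$. This proves the first assertion.

Since $p\mapsto\max_ip_i$ is convex, $r$ and $\bar r$ are unchanged by taking convex hulls. They increase by at most $2\varepsilon$ on passing to an $\varepsilon$-neighborhood. This gives "$\ge$" in (4). Conversely, quantiles satisfy Assumption 2 on $\mathcal F$, and for them $\mathcal P_\phi(q)\subset\mathcal Q_\tau(q)$. ∎

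The next five lemmas lead to Theorem 2. Write $\Lambda(\lambda)=\max_{0\le b\le1}(b-b^\lambda)$ and $\psi(x)=-x\log x$. The letter $C$ denotes absolute constants.

**Lemma 1.** *The function $\rho$ is positive and continuous on $(1,\infty)$, and it tends to $1/3$ at infinity. As $\lambda\downarrow1$, we have $\rho(\lambda,b)/\log\lambda\to\psi(b)/2$ uniformly in $b$, so $\rho(\lambda)\sim(\log\lambda)/(2e)$. Moreover,*

$$\Lambda(\lambda)\le\min\{(\log\lambda)/e,\ 3\rho(\lambda)\}.$$

*Proof.* Put $a=b^{1/\lambda}$ and $c=b^\lambda$. Positivity is clear. We have $\rho(\lambda,b)\le ab/(a+2b)\le\min\{b,1/3\}$. Thus $\rho(\lambda,b)$ extends continuously to $b=0$, and $\rho$ is continuous. Letting $\lambda\to\infty$ and then $b\uparrow1$ gives the limit $1/3$. Next,

$$a-c=\log\lambda\int_{-1}^1\psi(b^{\lambda^s})\,ds,\qquad b-c=\log\lambda\int_0^1\psi(b^{\lambda^s})\,ds.$$

The factor $b/(a+2b+c)$ is at most $1/3$. As $\lambda\downarrow1$, it tends to $1/4$ uniformly for $b$ bounded away from zero. Since $\psi(0)=0$ and $\max\psi=1/e$, we obtain the stated asymptotics and the first bound on $\Lambda$.

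At the maximizer of $b-b^\lambda$ we have $c=b/\lambda$. Also $b-c=a^\lambda-b^\lambda\le\lambda(a-b)$. Therefore

$$3b(a-c)-(b-c)(a+2b+c)=(a-b)(2b+c)-c(b-c)\ge0,$$

which gives $\Lambda\le3\rho$. ∎

**Lemma 2.** *Let $H,H':\mathbb R\to[0,1]$ be nondecreasing, and let $\sigma$ be a signed measure with $|\sigma|(\mathbb R)\le1$. Then $\min\{\int H\,d\sigma,-\int H'd\sigma\}\le1/3$. If also $H\ge(H')^\lambda$ and $H'\ge H^\lambda$ for some $\lambda>1$, the bound improves to $\rho(\lambda)$.*

*Proof.* Let $\Gamma$ be the closure of $\{(H(y),H'(y)):y\in\mathbb R\}\cup\{(0,0)\}$. It is totally ordered coordinatewise. The functions

$$f_\pm(\theta)=\max_{(x,b)\in\Gamma}\pm\{\theta x-(1-\theta)b\}$$

are continuous and nonnegative on $[0,1]$, with $f_+(0)=f_-(1)=0$. They therefore have a common value $R$ at some $\theta$. The minimum in the lemma is at most $\int\{\theta H-(1-\theta)H'\}\,d\sigma\le R$.

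Assume $R>0$, so that $0<\theta<1$. After interchanging $H,H'$ and $\theta,1-\theta$ if necessary, a maximizer $(x_1,b_1)$ for $f_-$ lies below a maximizer $(x_2,b_2)$ for $f_+$. Then $R\le(1-\theta)b_1\le1-\theta$ and $R\le\theta-(1-\theta)b_2\le\theta-R$. Thus $R\le1/3$.

Under the additional hypothesis, $v(b_1)\ge R$ and $u(b_2)\ge R$, where

$$v(b)=(1-\theta)b-\theta b^\lambda,\qquad u(b)=\theta b^{1/\lambda}-(1-\theta)b.$$

We claim that $u(b)\ge R$ and $v(b)\ge R$ at a single $b\in[b_1,b_2]$. Suppose not. Let $s$ be the last point of this interval with $v(s)\ge R$, and let $t>s$ be the first subsequent point with $u(t)\ge R$. Then $v(s)=u(t)=R$, $v'(s)\le0$ and $u'(t)\ge0$. The two derivative inequalities give

$$R\le(1-\theta)(1-1/\lambda)s\quad\text{and}\quad R\ge(1-\theta)(\lambda-1)t,$$

a contradiction. At the point $b$ of the claim, with $a=b^{1/\lambda}$ and $c=b^\lambda$,

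$$(a+2b+c)R\le(b+c)u(b)+(a+b)v(b)=b(a-c).\qquad∎$$

**Lemma 3.** *Let $\gamma=3-2\sqrt2$. Let $H$ be drawn at random from finitely many nondecreasing functions $\mathbb R\to[0,1]$, and let $\nu_1,\dots,\nu_n$ be measures whose masses sum to one. Then*

$$E\max_k\int H\,d\nu_k\le\gamma+\max_kE\int H\,d\nu_k.$$

*Proof.* Let $k^*$ be a maximizing index on the left. Put $Z_k(y)=E[H(y)1\{k^*=k\}]$ and $Z=\sum_kZ_k=EH$. Let $\omega_k=\sup_y(Z_k(y)-\gamma)_+/Z(y)$, with $0/0=0$. The left side equals

$$\sum_k\int Z_k\,d\nu_k\le\gamma+\sum_k\omega_k\int Z\,d\nu_k,$$

so it suffices to prove $\sum_k\omega_k\le1$.

For each index with $\omega_k>0$, choose any $y_k$ with $z_k=Z_k(y_k)>\gamma$. Relabel so that $y_1\le\dots\le y_l$. Each $Z_j$ is nondecreasing, so $s_k:=z_1+\dots+z_k\le Z(y_k)\le1$. It remains to show that

$$\sum_{k=1}^l\frac{z_k-\gamma}{s_k}\le1.\tag{6}$$

If $l\ge3$, replacing $z_2,z_3$ by their sum changes the left side by $(\gamma s_3-z_2z_3)/(s_2s_3)$. This change is nonnegative, because $(1-\gamma)^2=4\gamma$ and hence

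$$z_2z_3\le\frac{(s_3-\gamma)^2}4\le\frac{s_3^2(1-\gamma)^2}4\le\gamma s_3.$$

We may thus assume $l\le2$. The case $l\le1$ is immediate. For $l=2$, the sum in (6) equals

$$2-\frac\gamma{s_1}-\frac{s_1+\gamma}{s_2}\le2-2\sqrt\gamma-\gamma=1.\qquad∎$$

**Lemma 4.** *Let $\varepsilon>0$, and let $P$ be the image under $p$ of a nonempty set of continuous profiles, any two of which satisfy $\|F_k-F_k'\|_\infty\le\varepsilon$ for all $k$. Then*

$$r(P)\le1/3+C\varepsilon,\qquad\bar r(P)\le3-2\sqrt2+C\sqrt\varepsilon.$$

*Suppose also that, for some $\lambda>1$, any two of the profiles satisfy*

$$\prod_{k\in A}F_k'\ge\Big(\prod_{k\in A}F_k\Big)^\lambda-\varepsilon\quad\text{for all }A\subset\{1,\dots,K\}.\tag{7}$$

*Then $r(P)\le\rho(\lambda)+C\varepsilon$ and $\bar r(P)\le\Lambda(\lambda)/4+C\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1$. Write $\Lambda=\Lambda(\lambda)$ under (7), and $\Lambda=1$ otherwise. Fix one profile $\mathbf F^0$ in the set. For a set $B$ of $n$ treatments, put

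$$d\nu_k=\Big(\prod_{j\in B\setminus\{k\}}F_j^0\Big)dF_k^0\quad(k\in B),\qquad H_{\mathbf F}=\prod_{j\notin B}F_j.$$

The masses of the $\nu_k$ sum to one. For each $j$, $p_k$ is the integral against $dF_j$ of a monotone function with values in $[0,1]$. Replacing $F_j$ by $F_j^0$ therefore changes $p_k$ by at most $\varepsilon$. With $o_k=\sup_Pp_k-\inf_Pp_k$, it follows that

$$\Big|p_k(\mathbf F)-\int H_{\mathbf F}\,d\nu_k\Big|\le n\varepsilon\quad(k\in B),\qquad\sum_{k\in B}o_k\le\Lambda+(2n^2+1)\varepsilon.\tag{8}$$

*Bounds on $r$.* Let $0<R<r(P)$. For each $k$ there are a treatment $k'\ne k$ and a profile with $p_{k'}-p_k>R$. The map $k\mapsto k'$ has a cycle, of length $l\ge2$.

If $l\ge3$, summing around the cycle gives $lR\le\sum o_k$, the sum being over its members. Averaging (8) over its three-element subsets gives $R\le(\Lambda+19\varepsilon)/3$. By Lemma 1, this suffices in both cases.

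If $l=2$, take $B=\{k,k'\}$ and $\sigma=\nu_{k'}-\nu_k$. By (8), the functions $H,H'$ of the two profiles satisfy $\min\{\int H\,d\sigma,-\int H'd\sigma\}\ge R-4\varepsilon$. Lemma 2 gives $R\le1/3+4\varepsilon$. Under (7), replace $H$ and $H'$ by $\max\{H,(H')^\lambda\}$ and $\max\{H',H^\lambda\}$. Each changes by at most $\varepsilon$, and the new pair satisfies both power inequalities of Lemma 2. Hence $R\le\rho(\lambda)+5\varepsilon$.

*Bounds on $\bar r$.* Fix a distribution $\pi$, let $k^*$ maximize $p_k$, and put $\theta_k=\pi[k^*=k]$. Then

$$E\max_kp_k-\max_kEp_k\le\sum_k\theta_k\big(E[p_k\mid k^*=k]-Ep_k\big)\le\sum_k\theta_k(1-\theta_k)o_k.$$

The coefficients $\theta_k(1-\theta_k)$ are at most $1/4$ and sum to at most one. The last expression is thus at most a quarter of the sum of the $\min\{4,K\}$ largest $o_k$. By (8), this is at most $\Lambda/4+9\varepsilon$.

Finally, let $n=\lceil\varepsilon^{-1/2}\rceil$, and let $B$ consist of the $\min\{n,K\}$ treatments with the largest values of $\sup_Pp_k$. By (8), these values sum to at most $1+n^2\varepsilon$. Every treatment outside $B$ therefore has $p_k\le1/n+n\varepsilon$ on $P$. Lemma 3 and (8) now give $\bar r(P)\le3-2\sqrt2+1/n+3n\varepsilon$. ∎

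For the lower bounds we need pairs of distributions with common quantiles. Call a pair in $[0,1]^2$ *admissible* for treatment $k$ if no level $\tau_{kj}$ lies strictly between its entries. A coordinatewise nondecreasing finite sequence of admissible pairs remains totally ordered when the points $(\tau_{kj},\tau_{kj})$, $0\le j\le m+1$, are added. Let $(F_k(y),F_k'(y))$ traverse the polygon through all these points, pausing at the given pairs on prescribed successive intervals. This *completion* produces two continuous distribution functions that reach each level at a common point.

**Lemma 5.** *Fix $b_0\in(0,1)$ and $\lambda_0<\infty$. Let $K\to\infty$, and let $m$, the levels $\tau$ and $\lambda\in(1,\lambda_0]$ depend on $K$ in any way such that $\lambda^{m+2}\le K/\log^2K$. Then there are $b\to b_0$ and $\lambda'$ with $\log\lambda'\sim\log\lambda$ for which the following holds for large $K$. Put $a=b^{1/\lambda'}$ and $c=b^{\lambda'}$. For every $\alpha\in(0,1)$, some $\mathcal Q_\tau(q)$ contains vectors $p,p'$ with*

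$$(p_1,p_2)=((1-\alpha)c,\ \alpha a),\qquad(p_1',p_2')=((1-\alpha)b,\ \alpha b),$$

*and with all other coordinates at most $1/\log K$.*

*Proof.* Fix $k\ge3$. The points $-\log\tau_{kj}$ cut $[(\log K)/K,\,1/\log K]$ into $n\le m+1$ cells, with endpoints $s_0<\dots<s_n$. Put $x_j=s_j/(\lambda s_{j-1})$, so that $\prod_jx_j\ge\lambda$. We construct a random triple $t^-\le t\le t^+$ in this interval such that each of $[t^-,t]$ and $[t,t^+]$ lies in one cell, and

$$t/\lambda^2\le t^-,\qquad t^+\le\lambda^2t,\qquad Et^+\ge\lambda Et,\qquad Et^-\le Et/\lambda.$$

If some $x_j\ge\lambda$, take $(s_{j-1},\lambda s_{j-1},\lambda^2s_{j-1})$. Otherwise consider the triples $(s_{j-1},s_j,s_{j+1})$. They satisfy the first two inequalities, and for them

$$(d_1,d_2):=(t^+/\lambda-t,\ t-\lambda t^-)=s_j\,(x_{j+1}-1,\ 1-1/x_j).$$

Some $j<n$ has $x_j\ge1$ and $x_jx_{j+1}\ge1$. If not, each $x_j\ge1$ with $j<n$ could be paired with its successor. These pairs would be disjoint, giving $\prod_jx_j\le\max\{1,x_n\}<\lambda$. The triple at this $j$ has $d_2\ge0$ and $d_1+d_2\ge0$.

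Reading the sequence backward gives a second triple, with $d_1\ge0$ and $d_1+d_2\ge0$. If the first triple has $d_1\ge0$, use it. Otherwise mix the two so that $Ed_1=0$, which forces $Ed_2\ge0$.

Independently for each $k\ge3$, let $(t_k^-,t_k,t_k^+)$ be this random triple with a common probability $\beta$, and $(0,0,0)$ otherwise. Denote the sums over $k$ by $T^-,T,T^+$. Since $(K-2)(\log K)/K\to\infty$, we can choose $\beta$ so that $ET=\log(1/b_0)$. Each of

$$T,\qquad\frac{T^+-T}{\lambda-1},\qquad\frac{T-T^-}{1-1/\lambda}$$

has mean at least $ET$. Each is a sum of independent nonnegative terms bounded by $(\lambda_0+1)t_k$. Their variances are therefore at most $(\lambda_0+1)^2ET/\log K$, which tends to zero.

By Chebyshev's inequality, there are realizations with $T\to\log(1/b_0)$, $T^+\ge\lambda'T$ and $T^-\le T/\lambda'$, where $\log\lambda'\sim\log\lambda$. Move the $t_k^\pm$ toward $t_k$ until both inequalities are equalities, and put $b=e^{-T}$.

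In both profiles, let treatment 1 be uniform on $[2,3]$. Let treatment 2 be uniform on $[4,5]$ with probability $\alpha$ and on $[0,1]$ otherwise. For $k\ge3$, complete the admissible pairs

$$(F_k,F_k')=(e^{-t_k^+},e^{-t_k})\text{ on }[2,3],\qquad(F_k,F_k')=(e^{-t_k^-},e^{-t_k})\text{ on }[4,5].$$

Multiplying over $k$ gives the stated values for treatments 1 and 2. A treatment $k\ge3$ can win only if its response exceeds 3. In either profile this has probability at most $t_k^+\le1/\log K$. ∎

**Proof of Theorem 2.**

By (4), it suffices to consider quantiles. Put $\eta=(\log K)/m$. By Lemma 1, $\rho(e^\eta)$ lies between constant multiples of $\min\{1,\eta\}$. For the asymptotic statements we may pass to a subsequence along which $\eta\to\eta_\infty\in[0,\infty]$.

*Upper bounds.* Take positive integers $N,J$ with $N+J\le m+1$. Put $\kappa=1/(K\log K)$ and $\mu=(1+1/\kappa)^{1/J}$. For every treatment use the levels

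$$j/N\quad(0<j<N),\qquad e^{-t_j}\ \text{ with }\ t_j=\kappa(\mu^j-1)\quad(1\le j\le J),\tag{9}$$

adding others if fewer than $m$ are distinct. With $t_0=0$, we have $t_J=1$ and $t_{j+1}=\mu t_j+\kappa(\mu-1)$.

If two profiles share these quantiles, then $F_k(y)$ and $F_k'(y)$ lie between the same consecutive levels. Thus they differ by at most $1/N$. Moreover, either both are at most $1/e$, or $F_k'(y)\ge F_k(y)^\mu e^{-\kappa(\mu-1)}$. The products over $n$ factors of the first kind differ by at most $ne^{1-n}/N\le1/N$. Hence all hypotheses of Lemma 4 hold with

$$\lambda=\mu,\qquad\varepsilon=\frac1N+\frac{\mu-1}{\log K}.$$

If $\eta\le1$, choose $N=J=\lceil m/2\rceil$. Then $\log\mu\le4\eta$ and $\varepsilon\le C/m$, so $R_{K,m}\le C\eta$. Together with $R_{K,m}\le1$, this is the upper bound in (i).

If $K,m\to\infty$ and $\eta_\infty<\infty$, choose $N=\lceil m/\sqrt{\log K}\rceil$ and $J=m+1-N$. Then $\log\mu\sim\eta$ and $\varepsilon=o(\eta)$. Lemmas 1 and 4 give

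$$R_{K,m}\le(1+o(1))\rho(e^\eta),\qquad\bar R_{K,m}\le(1+o(1))\frac{\eta}{4e}.$$

If $\eta_\infty=\infty$, use the levels $j/(m+1)$. The first part of Lemma 4 gives $R_{K,m}\le1/3+o(1)$ and $\bar R_{K,m}\le3-2\sqrt2+o(1)$.

*Lower bounds.* Take any sequence of levels and apply Lemma 5 with $c/(a+c)<\alpha<1/2$. The four displayed probabilities are bounded away from zero, so they eventually exceed all other coordinates. The gaps

$$D=p_2-p_1=\alpha a-(1-\alpha)c,\qquad D'=p_1'-p_2'=(1-2\alpha)b$$

are positive. Consequently,

$$r(\{p,p'\})\ge\min\{D,D'\},\qquad\bar r(\{p,p'\})\ge\frac{DD'}{D+D'},\tag{10}$$

where the second bound puts weight $D'/(D+D')$ on $p$. The choice $\alpha=(b+c)/(a+2b+c)$ gives $D=D'=\rho(\lambda',b)$.

If $\eta_\infty<\infty$, take $\lambda=(K/\log^2K)^{1/(m+2)}$, so that $\log\lambda\sim\eta$. Let $b_0$ maximize $\rho(e^{\eta_\infty},\cdot)$, or let $b_0=1/e$ if $\eta_\infty=0$. If $\eta_\infty=\infty$, every fixed $\lambda>1$ is eventually allowed, and we take $\lambda$ arbitrarily large with $b_0$ maximizing $\rho(\lambda,\cdot)$. In each case, (10) and Lemma 1 give

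$$R_{K,m}\ge(1-o(1))\rho(e^\eta),\qquad\bar R_{K,m}\ge(\tfrac12-o(1))\rho(e^\eta).$$

When $\eta_\infty=\infty$, we can also make $(a,b,c)$ arbitrarily close to $(1,1,0)$. With $\alpha=1-1/\sqrt2$, the second bound in (10) then approaches $\alpha(1-2\alpha)/(1-\alpha)=3-2\sqrt2$. This proves (ii) and (iii). It also proves the lower bound in (i) whenever $K$ and $m$ both exceed an absolute constant $K_0$.

In the remaining cases $\min\{1,\eta\}\le K_0/m$, so it is enough to show that $\bar R_{K,m}\ge1/\{4(m+1)\}$. Treatment 1 has consecutive levels $\tau<\tau'$, possibly 0 or 1, with $\tau'-\tau\ge1/(m+1)$. Complete $(F_1,F_1')=(\tau,\tau')$ on $[2,3]$ to distributions on $[1,4]$. Give treatment 2 mass $1/2$ on $[2,3]$, mass $1/2-(\tau+\tau')/4$ on $[4,5]$, and the rest on $[0,1]$. Put all other treatments on $[-1,0]$. The two profiles have $p_2-p_1=\mp(\tau'-\tau)/2$, and weighting them equally gives the bound. ∎

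**Proof of Theorem 3.**

Each criterion depends only on convex hulls and changes by at most $2\varepsilon$ on passing to $\varepsilon$-neighborhoods. By Theorem 1, it suffices to prove the impossibility statements for the sets $\mathcal Q_\tau(q)$. We call the mass of $F_k$ in $I_{kj}$ a *block*. Each block may be concentrated near any point of its interval. In (i) and (ii), write $\tau_k$ and $q_k$ for the single level and quantile of treatment $k$.

(i) Let treatment $d$ have the largest median $y$, and let $k\ne d$. Put $x=F_k(y)\ge1/2$ and $h=\prod_{j\ne d,k}F_j(y)$. Then $p_d\ge xh/2$ and $p_k\le1-x+xh/2$, so the regret is at most $1/2$.

Conversely, one of $(1-\tau_1)\tau_2$ and $(1-\tau_2)\tau_1$ is at most $1/4$, say the first. Take $q_1>q_2$, and keep all other treatments below treatments 1 and 2. Placing both blocks of treatment 1 above those of treatment 2 gives $p_1=1$. Now place the upper block of treatment 2 highest and the lower block of treatment 1 lowest among the four blocks. This gives $p_1=(1-\tau_1)\tau_2\le1/4$ and $p_2\ge3/4$. Every assignment has regret at least $1/2$ in one of these two profiles.

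(ii) A treatment with the largest $\tau$-quantile wins with probability at least $(1-\tau)\tau^{K-1}$. The maximum of this expression is $\beta_K=(K-1)^{K-1}/K^K$, attained at $\tau=1-1/K$.

Conversely, the product over $d$ of $(1-\tau_d)\prod_{j\ne d}\tau_j$ is at most $\beta_K^K$. Choose $d$ whose factor is at most $\beta_K$, and make $q_d$ strictly largest. One compatible profile has $p_d=1$, so that every other assignment fails. In another, the lower block of $d$ lies below everything, and all other upper blocks lie above both blocks of $d$. Then $p_d=(1-\tau_d)\prod_{j\ne d}\tau_j\le\beta_K$.

(iii) The least error given $q$ is half the length of the range of $p_1$. Let $u_1,\dots,u_n$ and $v_1,\dots,v_n$ be the block masses of the two treatments, where $n=m+1$. This length equals $\sum u_iv_j$ over the pairs of blocks whose open intervals intersect. Indeed, the order of every other pair is fixed. Moving the blocks of treatment 1 to the right and those of treatment 2 to the left makes treatment 1 win all intersecting pairs, and the opposite move makes it lose all of them.

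There are at most $2n-1$ intersecting pairs, so equal masses give length at most $(2n-1)/n^2$. Also, the cells of any monotone lattice path from $(1,1)$ to $(n,n)$ are the intersecting pairs for some interleaving of the quantiles. It remains to prove that, for probability vectors $u,v$ of lengths $n_1,n_2$,

$$W:=\max_{\text{paths}}\sum_{(i,j)\in\text{path}}u_iv_j\ \ge\ f(n_1,n_2):=\frac{n_1+n_2-1}{n_1n_2}.$$

Related max-convolution inequalities appear in Becker et al. (2024). We prove this one by induction.

If $n_1=1$ or $n_2=1$, both sides equal one. Otherwise, the two possible first steps give $W\ge u_1v_1+V$, where

$$V=\max\{(1-u_1)f(n_1-1,n_2),\ (1-v_1)f(n_1,n_2-1)\}.$$

Define $\zeta$ by $n_1n_2V=(1-\zeta)(n_1+n_2-2)$. Then

$$n_1u_1\ge1+\zeta(n_1-1),\qquad n_2v_1\ge1+\zeta(n_2-1).$$

If both right sides are negative, then $n_1n_2V>n_1+n_2$, which suffices. Otherwise $n_1n_2u_1v_1$ is at least their product, and

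$$n_1n_2W\ge n_1+n_2-1+\zeta^2(n_1-1)(n_2-1).$$

This completes the induction. Taking $n_1=n_2=m+1$ gives the stated error. ∎
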